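# Nearly optimal worst-case convergence of GCRO for sectorial matrices, with a local analogue for the Hermitian Jacobi-Davidson method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nested Krylov methods expand a search subspace with rough solutions of a correction equation. We determine what is gained, in exact arithmetic, by restricting this equation to a complement of the whole search subspace.

If the field of values of a linear system avoids the origin and lies in a sector of half-angle $\alpha<\pi/2$, then GCRO needs $O(\kappa^\beta L^{1-\beta})$ matrix-vector multiplications per digit, however the numbers of inner steps are chosen. Here $\kappa$ is a field-of-values condition number, $\beta=\pi/(2\pi-2\alpha)$, and $L$ is the smaller of $1+\ln\kappa$ and the largest number of inner steps. Apart from the factor involving $L$, this is the worst-case order of full GMRES.

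For the smallest eigenvalue of a Hermitian matrix, an obliquely restricted Jacobi-Davidson method obeys the corresponding bound with $\beta=\frac12$. This requires an initial error of at most a quarter of the spectral gap and inner runs of length $O(\sqrt\kappa)$. In contrast, from suitable initial subspaces, GMRESR and standard Jacobi-Davidson with a fixed number $\ell\ge2$ of inner steps need order $\kappa/\ell$ multiplications per digit on symmetric problems.

**Keywords:** Nested Krylov methods, GCRO, GMRESR, Jacobi-Davidson method, field of values

**AMS subject classification:** 65F10, 65F15

## 1 Introduction

Large linear systems and eigenvalue problems,
$$Ax=b\qquad\text{and}\qquad Ax=\lambda x,$$
are often solved by two nested iterations. The outer one extracts an approximation from a search subspace. The inner one applies a few steps of a Krylov method to a correction equation, and its result expands the subspace. One vector is kept from each inner run, so the subspace stays small. But most of the Krylov basis is thrown away, and the speed of GMRES or Lanczos may be lost with it.

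GMRESR [20] and Jacobi-Davidson [16] are of this type. In GCRO, de Sturler and Fokkema [5, 4] restrict the correction equation of GMRESR by a projection built from the whole search subspace. This works well in experiments and has become the basis of Krylov subspace recycling [17]. Genseberger and Sleijpen [6] asked whether such a restriction also pays for eigenvalue problems. They restricted the Jacobi-Davidson equation to the orthogonal complement of the search subspace, and observed slower convergence as soon as this subspace is not a Krylov subspace. Huang [11] recently limited this loss by projecting only against sufficiently accurate Ritz vectors.

Behind the question in [6] lies a more basic one: what does the restriction achieve for linear systems? Let $A$ be Hermitian positive definite with condition number $\kappa$, and take $\ell\le\sqrt\kappa$ inner steps. The Chebyshev bound, applied to each inner run, gives $O(\kappa/\ell)$ multiplications per digit for both GMRESR and GCRO. This is also the bound for restarted GMRES, whereas full GMRES needs $O(\sqrt\kappa)$. We know of no published bound for GCRO that closes this gap.

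General theories of variable preconditioning do not close it. Knyazev and Lashuk [12] show that a varying preconditioner can reduce conjugate gradients (CG) to steepest descent. The bounds of Güttel and Nyman [9, 10] for flexible GMRES need sufficiently accurate inner solves, and [10] lists a multistep bound in the spirit of Beckermann [1] as a direction for research. For Jacobi-Davidson, Notay [15] and Stathopoulos [19] obtain efficiency from carefully chosen stopping rules for the inner iteration.

We show that the restriction preserves the Krylov acceleration without any requirement on the inner accuracy.

- For sectorial matrices, normal or not, unmodified GCRO has the worst-case complexity of full GMRES up to a factor $O(\sqrt{1+\ln\kappa})$. If the inner runs have bounded length, the factor is a constant (Theorem 1).
- Near a simple smallest eigenvalue of a Hermitian matrix, Jacobi-Davidson attains the Lanczos order up to the same factor if its equation is restricted by an *oblique* projection and the inner runs have length $O(\sqrt\kappa)$. No Krylov structure is needed, and a fixed preconditioner is allowed (Theorem 2).
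- Without the restriction, both statements fail for suitable initial subspaces (Theorem 3).

In this worst-case sense the question of [6] has a positive answer, with a different projection from the one tested there.

The restriction forces the *results* of the inner runs to be conjugate. During a period of little progress, they all have a large component in one common direction, so such a period must be short. Deriving acceleration from orthogonality in this way is an idea of Nemirovsky and Yudin [13]. Here it has to be combined with an estimate of what one inner run is worth, and extended to the one-sided conjugacy of the non-Hermitian case.

The methods are defined in §2. GCRO is analysed in §3 and the eigenvalue method in §4. The slow examples are constructed in §5. All results are for exact arithmetic, and constants have not been optimized.

## 2 The framework: restricted correction equations

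We write $\mathcal K_\ell(A,r)=\mathrm{span}(r,\dots,A^{\ell-1}r)$, and $\|y\|_B^2=y^*By$ for positive semidefinite $B$. The field of values of $A$ is $\mathcal F(A)$. Inner iterations start from zero. Outer step $m$ performs $\ell_m\ge1$ inner steps, a number that may be chosen adaptively. The work in $k$ outer steps is measured by
$$N=\ell_0+\dots+\ell_{k-1}.$$

### 2.1 Linear systems: GMRESR and GCRO

Let $\mathcal U_m$ be the search subspace, $\mathcal C_m=A\mathcal U_m$, and $P_m$ the orthogonal projector on $\mathcal C_m^\perp$. The outer iteration minimizes the residual, so $r_m=P_mr_0$. The initial subspace is usually $\{0\}$, but we allow any subspace, for instance a recycled one.

GMRESR applies $\ell_m$ steps of GMRES to $Az=r_m$. GCRO applies them to
$$P_mAP_m\,z=r_m. \tag{1}$$
Both add the resulting vector $z_m$ to $\mathcal U_m$.

For GCRO, put $c_m=P_mAz_m$. The inner residual $r_m-c_m$ is orthogonal to $\mathcal C_m$ and to $c_m$. Hence
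$$r_{m+1}=r_m-c_m,\qquad \mathcal C_{m+1}=\mathcal C_m\oplus\mathrm{span}(c_m).$$

**LEMMA 1** *In GCRO, $z_i^*Az_j=0$ for $i>j$.*

*Proof.* We have $z_i\in\mathcal C_i^\perp$. Therefore $P_jz_i=z_i$ and $z_i\perp c_j$, so $z_i^*Az_j=z_i^*c_j=0$. □

### 2.2 Eigenvalue problems: JD and JDO

Let $A$ be Hermitian with eigenvalues $\lambda_1<\lambda_2\le\dots\le\lambda_n$. Put $\gamma=\lambda_2-\lambda_1$, and let $x$ be a unit eigenvector for $\lambda_1$. For a search subspace $\mathcal V$, let $\theta$ be the smallest Ritz value and $u$ a unit Ritz vector with $x^*u\ge0$. Put
$$\varepsilon=\theta-\lambda_1,\qquad M=A-\theta I,\qquad r=Mu\perp\mathcal V .$$
Standard Jacobi-Davidson (JD) expands $\mathcal V$ with an approximate solution of
$$(I-uu^*)M(I-uu^*)\,t=-r. \tag{2}$$

Let the columns of $W$ be a basis of $\mathcal V\cap u^\perp$. We replace (2) by
$$St=-r,\qquad S\equiv Q^*MQ,\qquad Q\equiv I-uu^*-W(W^*MW)^{-1}W^*M. \tag{3}$$
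This is the deflation of Nicolaides [14], applied to (2). By JDO we denote the method that expands $\mathcal V_m$ with the result of $\ell_m$ steps of CG for (3), using a fixed Hermitian positive definite preconditioner $K$. If $AW$ is stored, an inner step requires one multiplication by $A$ and one solve with $K$.

**LEMMA 2** *Suppose that $\varepsilon\le\gamma/4$.*

(a) *$(x^*u)^2\ge\frac34$, and $y^*My\ge\frac12\gamma\|y\|^2$ for $y\perp u$. In particular, $Q$ is well defined.*

(b) *$S$ is positive semidefinite with kernel $\mathcal V$. For all $y$ we have $Qy\perp u$, $y-Qy\in\mathcal V$, and*
$$Sy=MQy-(r^*y)u,\qquad \tfrac12\gamma\|Qy\|^2\le y^*Sy\le 2\,y^*(A-\lambda_1I+\varepsilon I)y .$$

*Proof.* We have $\varepsilon\ge\gamma(1-(x^*u)^2)$. For a unit vector $y\perp u$ we also have $\theta+y^*Ay\ge\lambda_1+\lambda_2$. These two inequalities give (a).

From $W^*Mu=0$ and $W^*u=0$ it follows that $Q$ is a projector with kernel $\mathcal V$, that $u^*Q=0$, and that $W^*MQ=0$. Since $u^*MQy=r^*y$, we obtain the formula for $Sy$. The lower bound and the statement on the kernel follow from (a).

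The vector $y'=y-(u^*y)u$ is the sum of $Qy$ and a vector in the range of $W$, and these two are $M$-orthogonal. Hence, with $B=A-\lambda_1I$,
$$y^*Sy\le y'^*My'\le\|y'\|_B^2\le(\|y\|_B+\sqrt\varepsilon\,\|y\|)^2 ,$$
which gives the upper bound. □

Thus (3) is consistent. If $t$ solves it exactly, then $Qt$ solves (2), so exact JDO and exact JD produce the same expansion. The methods differ only through their inexact solves.

## 3 The speed of GCRO

### 3.1 Sectorial matrices

Fix $\alpha\in[0,\pi/2)$ and put
$$\Sigma=\{\zeta\neq0:|\arg\zeta|\le\alpha\},\qquad \beta=\frac{\pi}{2\pi-2\alpha}\in[\tfrac12,1).$$
In this section we assume that there are $\nu,\Lambda>0$ such that, for all $y$,
$$\mathcal F(A)\subset\Sigma,\qquad \mathrm{Re}\,y^*Ay\ge\nu\|y\|^2,\qquad \mathrm{Re}\,y^*Ay\ge\Lambda^{-1}\|Ay\|^2 . \tag{4}$$
We put $\kappa=\Lambda/\nu$.

The last two conditions are the usual ones of field-of-values analysis [18]. They imply $\nu\le\|A\|\le\Lambda$. Given the first condition, the third holds with $\Lambda=\|A\|\sec^2\alpha$. For a Hermitian positive definite matrix we can take $\alpha=0$ and $\kappa$ equal to the condition number. The operator of (1), acting on $\mathcal C_m^\perp$, inherits (4) with the same constants. **We scale $A$ so that $\Lambda=1$.**

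Let $\Omega$ be the intersection of $\Sigma\cup\{0\}$ with the closed unit disc. Let $g$ be the Green function of its exterior, with pole at infinity. We use two published results.

- **Beckermann [1].** If $\mathcal F(A)\subset\Omega$ and $\zeta\notin\Omega$, then $\ell$ steps of GMRES with the matrix $A-\zeta I$ give a relative residual norm of at most $3e^{-\ell g(\zeta)}$.
- **Crouzeix and Palencia [3].** If $T$ is a square matrix and $f$ is analytic near $\mathcal F(T)$, then $\|f(T)\|\le(1+\sqrt2)\max_{\mathcal F(T)}|f|$.

**LEMMA 3** *For $0<s\le1$ we have $\frac13s^\beta\le g(-s)\le3s^\beta$.*

*Proof.* The function $(-\zeta)^\beta$ maps the complement $D$ of $\Sigma\cup\{0\}$ onto the right half-plane. Since $g(\zeta)\ge\ln|\zeta|$, the maximum principle on $D\cap\{|\zeta|<2\}$ gives $g(\zeta)\ge\ln2\cdot\mathrm{Re}\,(-\zeta/2)^\beta$. This yields the lower bound.

Since $\Omega\supset[0,1]$, we have $g\le\ln(3+2\sqrt2)$ on the unit circle. In $D\cap\{|\zeta|<1\}$, the circular part of the boundary has harmonic measure $\frac4\pi\arctan s^\beta$ at $-s$, and $g$ vanishes on the rest. This yields the upper bound. □

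The next lemma bounds the norm of a sectorial matrix by its eigenvalues. It is related to the classical theory of sectorial Volterra operators (cf. [7]).

**LEMMA 4** *Let $\mathcal F(T)\subset\Sigma$, and let $d_1,\dots,d_k$ be the eigenvalues of $T$, with multiplicities. Then $\|T\|\le10\,\|(d_j)\|_\omega$, where $\omega=\pi/(2\alpha)\in(1,\infty]$.*

*Proof.* By increasing $\alpha$ and passing to the limit, we may assume that $\mathcal F(T)$ lies in the interior of $\Sigma$. Scale $T$ so that $\sum|d_j|^\omega=1$, and put
$$w_j=d_j^\omega,\qquad b(w)=\prod_j\frac{w-w_j}{w+\bar w_j},\qquad f(\zeta)=\zeta\,(1-b(\zeta^\omega)).$$
The function $b(\zeta^\omega)$ vanishes at each eigenvalue to its algebraic multiplicity. Hence $f(T)=T$.

On the right half-plane each factor of $b$ has modulus at most 1. Thus $|1-b(w)|\le2$ there, and for $|w|\ge2$,
$$|1-b(w)|\le\sum_j\frac{2\,\mathrm{Re}\,w_j}{|w+\bar w_j|}\le\frac4{|w|}.$$
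As $\omega>1$, it follows that $|f|\le4$ in the interior of $\Sigma$. Now apply [3]. □

### 3.2 The inner iteration

We measure an inner run by the slope of its residual polynomial at the origin.

**LEMMA 5** *Let $z$ result from $\ell$ steps of GMRES for $Az=r\ne0$. Write $c=Az$, $r'=r-c=q(A)r$ with $q$ the residual polynomial, and $p=-q'(0)$. If $\|r'\|\ge\frac12\|r\|$, then*

(a) $\ \|z-pr'\|\le\sec\alpha\,|p|\,\|c\|$ *and* $\ |z^*Az|\le\sec\alpha\,|p|\,\|c\|^2$,

(b) $\ \ell\le11\sec\alpha\;|p|^\beta\,\min(\ell,1+\ln\kappa)^{1-\beta}$.

*Proof.* Write $\mathcal K_j=\mathcal K_j(A,r)$. Since $r'\ne0$, the space $\mathcal K_{\ell+1}$ has dimension $\ell+1$.

(a) Let $B$ be the orthogonal compression of $A^{-1}$ to $A\mathcal K_\ell$. By (4), $\mathcal F(B)\subset\Sigma$ and the Hermitian part $R$ of $B$ satisfies $R\ge I$.

The projection of $r$ on $A\mathcal K_\ell$ is $c$. Hence $BAr=c$, while $BA^{i+1}r=A^ir$ for $1\le i<\ell$. So $B^{-i}c=A^ir$ for $1\le i\le\ell$. This shows that $c$ is a cyclic vector for $B^{-1}$, and that $q(B^{-1})c=c+r'-r=0$. Therefore
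$$q(\zeta)=\det(I-\zeta B),\qquad p=\mathrm{tr}\,B,\qquad |p|\ge\mathrm{tr}\,R\ge\ell. \tag{5}$$

We can write $B=R^{1/2}(I+iJ)R^{1/2}$ with $J$ Hermitian and $\|J\|\le\tan\alpha$. Hence $\|B\|\le\sec\alpha\,\|R\|\le\sec\alpha\,|p|$. Further, $z-pr'\in A\mathcal K_\ell$ and $r'\perp A\mathcal K_\ell$. So $z-pr'$ is the projection of $z=A^{-1}c$, that is, $z-pr'=Bc$. Then $z^*Az=z^*c=(Bc)^*c$, and (a) follows.

(b) Take $0<s\le1$. Let $w\neq0$ be the residual after $\ell$ steps of GMRES with matrix $A+sI$ and right-hand side $r$. The vector $r'-q(-s)w$ lies in $(A+sI)\mathcal K_\ell$, which is orthogonal to $w$. Thus
$$w^*r'=q(-s)\|w\|^2 .$$

Let $H$ be the compression of $A$ to $\mathcal K_{\ell+1}$. Both $H^*r'$ and $(H+sI)^*w$ are nonzero vectors in $\mathcal K_{\ell+1}$ orthogonal to $\mathcal K_\ell$. They are therefore parallel, and $r'$ is a multiple of $w'=(I+sH^{-*})w$. By (4),
$$\mathrm{Re}\,w^*w'\ge\|w\|^2,\qquad \|w'\|\le2\kappa\|w\|.$$
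Hence $|w^*r'|\ge\|w\|\|r'\|/(2\kappa)$. With Beckermann's bound for $\|w\|$ we find
$$|q(-s)|\ge e^{\ell g(-s)}/(12\kappa).$$

On the other hand, the eigenvalues of $B$ lie in $\Sigma$, so (5) gives $\ln|q(-s)|\le s\,|p|\sec\alpha$. Put $L_0=1+\ln\kappa$. By Lemma 3,
$$\tfrac13\ell s^\beta\le s\,|p|\sec\alpha+\tfrac52L_0 .$$
If $\ell>L_0$, we may take $s=L_0/|p|$, which gives (b). If $\ell\le L_0$, then (b) follows from $\ell\le|p|$. □

### 3.3 The outer iteration

Let $\ell\le\infty$ be an upper bound for all $\ell_m$, and put
$$L=\min(\ell,\,1+\ln\kappa),\qquad \delta=\tfrac1{16}\cos^2\alpha .$$

**LEMMA 6** *If GCRO yields $\|r_k\|^2\ge(1-\delta)\|r_0\|^2>0$, then $N\le440\sec^2\alpha\;\kappa^\beta L^{1-\beta}$.*

*Proof.* Assume $\|r_0\|=1$, and put $\tau_m=\|c_m\|^2$. These numbers are positive by (4), and $\sum_{m<k}\tau_m\le\delta$. Lemma 5 applies to each inner run. Let $p_m$ be the corresponding number $p$, and put $y_m=z_m/p_m$. Then
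$$\|y_m-r_0\|\le\|y_m-r_{m+1}\|+\|r_{m+1}-r_0\|\le(\sec\alpha+1)\sqrt\delta\le\tfrac12 .$$
So every convex combination $y=\sum a_my_m$ has norm at least $\frac12$, and
$$|y^*Ay|\ge\frac1{4\kappa}. \tag{6}$$

We choose the weights
$$a_m=Z^{-1}|p_m|\,\tau_m^{1/\omega-1},\qquad Z=\sum_{m<k}|p_m|\,\tau_m^{1/\omega-1}.$$
Let $Y$ have columns $\sqrt{a_m}\,y_m$, and put $T=Y^*AY$. By Lemma 1, $T$ is triangular. Its diagonal entries are nonzero, so $Y$ has full column rank and $\mathcal F(T)\subset\Sigma$. By Lemma 5(a), the eigenvalues of $T$ satisfy
$$|T_{mm}|\le a_m\sec\alpha\,\frac{\tau_m}{|p_m|}=Z^{-1}\sec\alpha\;\tau_m^{1/\omega}.$$
Lemma 4 gives $\|T\|\le10\sec\alpha/Z$. Now $y^*Ay=v^*Tv$ for the unit vector $v=(\sqrt{a_m})$. Comparing with (6), we obtain $Z\le40\kappa\sec\alpha$.

Since $1/\omega-1=-(1-\beta)/\beta$, Hölder's inequality gives
$$\sum_m|p_m|^\beta\le Z^\beta\Big(\sum_m\tau_m\Big)^{1-\beta}\le40\sec\alpha\;\kappa^\beta .$$
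Summing Lemma 5(b) over $m$ completes the proof. □

**THEOREM 1** *Let $A$ satisfy (4). For any initial subspace and any numbers $1\le\ell_m\le\ell\le\infty$ of inner steps, the residuals of GCRO satisfy*
$$\|r_k\|\le2\exp\Big(-\frac{c_\alpha N}{\kappa^\beta L^{1-\beta}}\Big)\|r_0\|,\qquad L=\min(\ell,1+\ln\kappa),$$
*where $c_\alpha>0$ depends only on $\alpha$.*

*Proof.* We may assume $r_k\ne0$. Let $N_0$ be the smallest integer exceeding the bound in Lemma 6. That lemma can be applied from any outer step on. So consecutive outer steps with at least $N_0$ inner steps in total multiply the squared residual norm by at most $1-\delta$.

A single inner run of length at least $jN_0$ multiplies it by at most $(1-\delta)^j$. Indeed, such a run is at least as good as $j$ restarted runs of length $N_0$, and Lemma 6 with $k=1$ applies to each of these.

Divide the outer steps into consecutive groups, closing a group as soon as it contains at least $N_0$ inner steps. For a closed group whose last run has length $\ell'$, put $j=\max(1,\lfloor\ell'/N_0\rfloor)$. The group contains fewer than $3jN_0$ inner steps and contributes a factor of at most $(1-\delta)^j$. Fewer than $N_0$ inner steps lie outside the closed groups. Hence
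$$\|r_k\|^2\le(1-\delta)^{(N-N_0)/(3N_0)}\|r_0\|^2 ,$$
which implies the theorem. □

### 3.4 Comparison with full GMRES

A classical argument shows that the order $\kappa^\beta$ cannot be improved. Let $\nu\le a\equiv\frac12\cos\alpha$. Every normal matrix with spectrum in $E=\nu+a\Omega$ satisfies (4) with $\Lambda=1$. By the Bernstein-Walsh inequality and Lemma 3, a polynomial $f$ of degree at most $N$ with $f(0)=1$ satisfies
$$\max_E|f|\ge\exp\big(-3N(a\kappa)^{-\beta}\big).$$
For a normal matrix, GMRES attains the min-max value on the spectrum for some right-hand side [8]. Taking the spectrum dense enough in $E$, we see that full GMRES can need order $\kappa^\beta$ steps per digit. The same exponent occurs in the lower bounds of [2] for general algorithms that only multiply by $A$.

## 4 The speed of JDO

We return to §2.2 and write $\varepsilon_m=\theta_m-\lambda_1$. The quality of the preconditioner is described by constants $\nu,\Lambda>0$ with
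$$\nu\|y\|_K^2\le y^*(A-\lambda_1I)y\quad(y\perp x),\qquad A-\lambda_1I+\varepsilon_0I\le\Lambda K. \tag{7}$$
Again we put $\kappa=\Lambda/\nu$. For $K=I$ and $\varepsilon_0\le\gamma/4$ we can take
$$\kappa=\frac{\lambda_n-\lambda_1}{\lambda_2-\lambda_1}+\frac14 ,$$
so that $\sqrt\kappa$ is the order of the classical Lanczos bound.

The shift now changes in every outer step. Nevertheless, the expansion vectors are exactly $K$-orthogonal, and this takes the place of Lemma 1.

**THEOREM 2** *Let $\mathcal V_0$ be any subspace with $\varepsilon_0\le\gamma/4$, and assume (7). If $1\le\ell_m\le\ell<\infty$ and $L=\min(\ell,1+\ln\kappa)$, then the Ritz values of JDO satisfy*
$$\theta_k-\lambda_1\le\left(\tfrac78\right)^{\lfloor N/(2\sqrt{\kappa L}+\ell)\rfloor}(\theta_0-\lambda_1).$$

*Proof.* It suffices to show that
$$\varepsilon_k\ge\tfrac78\varepsilon_0>0\quad\Rightarrow\quad N\le2\sqrt{\kappa L}. \tag{8}$$
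Indeed, the hypotheses persist at later steps. We can therefore group the outer steps, closing a group as soon as it has more than $2\sqrt{\kappa L}$ inner steps. No group then has more than $2\sqrt{\kappa L}+\ell$. From now on we assume the left-hand side of (8).

*One inner run.* Fix an outer step $m<k$, and write $j=\ell_m$. Let $t_0=0,\dots,t_j=t$ be the CG iterates, and put
$$s_i=r+St_i,\qquad \sigma_i=s_i^*K^{-1}s_i,\qquad d_i=\|t-t_i\|_S^2,\qquad \tau=d_0 .$$
The $s_i$ are orthogonal to $\mathcal V_m$ and mutually $K^{-1}$-orthogonal. The vector $t$ is a combination of the $K^{-1}s_i$ with $i<j$, so it is $K$-orthogonal to $\mathcal V_m$.

The Galerkin conditions give $s_i^*t=(s_i-s_j)^*(t-t_i)=-d_i$. Hence
$$t=-\sum_{i<j}\frac{d_i}{\sigma_i}K^{-1}s_i,\qquad \|t\|_K^2=\sum_{i<j}\frac{d_i^2}{\sigma_i}\le p\,\tau,\qquad\text{where } p\equiv\sum_{i<j}\frac{d_i}{\sigma_i}. \tag{9}$$
They also give $-r^*t_i=\|t_i\|_S^2=\tau-d_i$. A CG step gains at least as much as a steepest descent step, and $S\le2\Lambda K$ by Lemma 2 and (7). Therefore
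$$d_i-d_{i+1}\ge\frac{\sigma_i}{2\Lambda}. \tag{10}$$

*The decrease of the Ritz value.* The vector $y=u+Qt$ lies in $\mathcal V_{m+1}$. It satisfies $y^*My=-\tau$ and $\|y\|^2\le1+2\tau/\gamma$. So
$$\varepsilon_m-\varepsilon_{m+1}\ge\frac{\tau}{1+2\tau/\gamma}.$$
The left-hand side is at most $\varepsilon_0/8\le\gamma/32$, whence $\tau\le\frac{16}{15}(\varepsilon_m-\varepsilon_{m+1})$. Writing $\tau_m,p_m$ for the numbers $\tau,p$ of step $m$, we obtain
$$\sum_{m<k}\tau_m\le\tfrac2{15}\varepsilon_0 . \tag{11}$$

*The component along $x$.* Lemma 2(b) gives $s_i=M(u+Qt_i)+(\tau-d_i)u$. Since $Mx=-\varepsilon_mx$,
$$-x^*s_i=(\varepsilon_m-\tau+d_i)\,x^*u+\varepsilon_m\,x^*Qt_i .$$
Here $x^*u\ge\sqrt3/2$. As $Qt_i\perp u$ and $\tau\le\gamma/30$, we also have $|x^*Qt_i|\le\frac12\sqrt{2\tau/\gamma}<0.13$. Using $\varepsilon_m\ge\frac78\varepsilon_0$ and $\tau\le\frac2{15}\varepsilon_0$, we find
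$$-\mathrm{Re}\,x^*s_i\ge\tfrac{\sqrt3}2(\varepsilon_m-\tau)-0.13\,\varepsilon_m\ge\tfrac12\varepsilon_0 . \tag{12}$$
With (9), this gives
$$\frac{|x^*Kt|^2}{\|t\|_K^2}\ge\frac{p\,\varepsilon_0^2}{4\tau}. \tag{13}$$

*Summing over the outer steps.* Let $u_0$ be the initial Ritz vector, and put $f=x-u_0/(x^*u_0)$. Then $f\perp x$, so (7) gives $\|f\|_K^2\le4\varepsilon_0/(3\nu)$.

The $k$ expansion vectors are $K$-orthogonal to each other and to $u_0$. Thus $x$ may be replaced by $f$ in (13), and Bessel's inequality yields $\sum p_m/\tau_m\le16/(3\nu\varepsilon_0)$. By (11) and Cauchy-Schwarz,
$$\sum_{m<k}\sqrt{p_m}\le\nu^{-1/2}. \tag{14}$$

*The length of a run.* Since $s_i\perp u_0$, (12) gives $\frac12\varepsilon_0\le|f^*s_i|\le\|f\|_K\sqrt{\sigma_i}$. So $\sigma_i\ge\frac3{16}\nu\varepsilon_0$. As $d_j=0$, (10) and (11) imply $d_0/d_{j-1}\le2\kappa$. Consequently
$$\sum_{i<j}\frac{d_i-d_{i+1}}{d_i}\le\min\big(j,\,1+\ln(2\kappa)\big)\le2L .$$
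By (10) we also have $\sum_{i<j}d_i/(d_i-d_{i+1})\le2\Lambda p$. Cauchy-Schwarz now gives $\ell_m\le2\sqrt{\Lambda Lp_m}$. Together with (14), this proves (8). □

## 5 Unrestricted correction equations: an example

Theorems 1 and 2 need no structure in the initial subspace. We now show that GMRESR and JD have no such guarantee: a subspace of dimension about $k$ can slow the next $k$ steps to the worst-case order of a restarted method.

**THEOREM 3** *Let $\ell\ge2$, $\kappa\ge10^5\ell^2$ and $k\ge1$. There is a number $\rho$ with $1-12000\,\ell^2/\kappa\le\rho<1$ for which the following hold.*

(a) *There are a real symmetric positive definite matrix $B$ of condition number $\kappa$, an initial residual, and an initial subspace of dimension at most $k$, such that GMRESR with $\ell$ inner steps gives $\|r_m\|=\rho^m\|r_0\|$ for $m\le k$.*

(b) *There is a real symmetric matrix $A$ with $(\lambda_n-\lambda_1)/(\lambda_2-\lambda_1)=\kappa$, and there are initial subspaces of dimension at most $k+1$ with $\varepsilon_0>0$ arbitrarily small, such that JD with $\ell$ unpreconditioned CG steps gives $\varepsilon_m\ge\frac12\rho^{2m}\varepsilon_0$ for $m\le k$.*

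*Proof.* We arrange that every inner run selects the same polynomial $q$.

*The polynomial.* Put $\nu=1/\kappa$, $\xi=1/(8\ell^2)$ and $\mu_a=\sin^2\frac{a\pi}{2\ell}$ for $1\le a\le\ell$. Then $\mu_a\ge a^2/\ell^2$, so $\sum1/\mu_a\le2\ell^2$. Also $\mu_2\le10/\ell^2$ and $\mu_\ell=1$. With $T_\ell$ the Chebyshev polynomial, define
$$q(\zeta)=2T_\ell(1-2\zeta)-\prod_a(1-\zeta/\mu_a),\qquad h=1-q .$$
We have $q(0)=1$ and $q(\mu_a)=2(-1)^a$, so $q$ has $\ell$ positive zeros. Since $-q'(0)\le4\ell^2$, it follows that
$$0<h(\zeta)\le4\ell^2\zeta\le\tfrac12\qquad(0<\zeta\le\xi).$$

*The spectral measure.* For $\zeta\in\{\nu,\xi\}$, let $\phi_\zeta$ be the signed measure on $\{\zeta,\mu_1,\dots,\mu_\ell\}$ with $\int f\,d\phi_\zeta=f(0)$ for all polynomials $f$ of degree at most $\ell$. To find its weights, use the Chebyshev identity
$$f(0)=\sum_a(-1)^{a-1}n_af(\mu_a)\qquad(\deg f<\ell),$$
where $n_a=2$ for $a<\ell$ and $n_\ell=1$. Lagrange's formula then gives
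$$\phi_\zeta(\zeta)=\prod_a\frac{\mu_a}{\mu_a-\zeta}\in[1,\tfrac43],\qquad \phi_\zeta(\mu_a)=\frac{(-1)^an_a\zeta}{\mu_a-\zeta}.$$

Put $\chi=2000\,\ell^2\nu$. The measure $w=(\phi_\nu+\chi\phi_\xi)/q$ is positive on its $\ell+2$ nodes, and
$$\int q(\zeta)\,\zeta^i\,dw=0\qquad(1\le i\le\ell). \tag{15}$$
The formulas above give $1\le w(\nu)\le\frac83$ and
$$w(\mu_2)\ge\frac{\chi\xi}{2\mu_2}\ge\frac{\chi}{160}\ge w(\nu)h(\nu).$$
The mass of $w$ away from $\nu$ is at most $\frac83\chi+\frac{16}7\ell^2(\nu+\chi\xi)\le3\chi$.

Let $w'$ have mass $w(\nu)$ at $\nu$ and mass $w(\nu)h(\nu)$ at $\mu_2$. Then $w''=w-w'$ is nonnegative. Since $h(\mu_2)=-1$, we have $\int h\,dw'=0$. Divide all three measures by the total mass of $w$, and let $\eta$ be the resulting mass of $w''$. Then $0<\eta\le3\chi$. We take
$$\rho=\frac{1-\eta}{1+\eta}\ge1-6\chi=1-12000\,\ell^2/\kappa .$$

*Proof of* (a). The Toeplitz matrix $R=(\rho^{|i-j|})_{0\le i,j\le k}$ satisfies $R\ge\eta I$, because $\eta$ is the minimum of its symbol. So, for each node $\zeta$, the matrix
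$$G_\zeta=w'(\zeta)\,\frac{R-\eta I}{1-\eta}+w''(\zeta)\,I$$
is positive semidefinite. Its diagonal entries equal $w(\zeta)$, and
$$\sum_\zeta G_\zeta=R,\qquad \sum_\zeta h(\zeta)G_\zeta=\Big(\int h\,dw\Big)I .$$
By (15), $\int h\,dw=\int h^2\,dw>0$.

Let $B=\bigoplus_\zeta\zeta I_{k+1}$. Define $r_m$ by taking as its block $\zeta$ the $m$th column of $\rho^mG_\zeta^{1/2}$. (This is Naimark's dilation.) Then
$$r_i^*r_j=\rho^{2\max(i,j)},\qquad r_i^*h(B)r_j=0\ \Leftrightarrow\ i\ne j. \tag{16}$$
The spectral measure of $r_m$ is $\rho^{2m}w$. By (15), $\ell$ steps of GMRES for $Bz=r_m$ therefore give $Bz=h(B)r_m$.

The vectors $r_0,\dots,r_k$ are independent, since $R$ is positive definite. Let $\mathcal R$ be their span. Let $\mathcal C_0$ be spanned by the components orthogonal to $\mathcal R$ of the vectors $h(B)r_m$, $m<k$. Put
$$\mathcal C_m=\mathcal C_0\oplus\big(\mathcal R\ominus\mathrm{span}(r_m,\dots,r_k)\big).$$
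By (16),
$$r_m\perp\mathcal C_m,\qquad r_0-r_m\in\mathcal C_m,\qquad \mathcal C_{m+1}=\mathcal C_m+\mathrm{span}(h(B)r_m).$$
By induction, GMRESR started with $r_0$ and $\mathcal U_0=B^{-1}\mathcal C_0$ has the residuals $r_m$.

*Proof of* (b). Take $A=0\oplus B$, and put $e_m=B^{-1/2}r_m$ and $\mathcal W_m=B^{-1/2}\mathcal C_m$. Then $e_m$ is the element of $e_0+\mathcal W_m$ with $Be_m\perp\mathcal W_m$. For small $s>0$, start JD from $\mathrm{span}\{(1,se_0)\}+(0\oplus\mathcal W_0)$. We claim that, for $m\le k$,
$$\mathcal V_m=\mathrm{span}\{(1,se_0)\}+(0\oplus\mathcal W_m^s),$$
where a basis of $\mathcal W_m^s$ converges to a basis of $\mathcal W_m$ as $s\to0$.

Assume this for some $m$. Since $\theta_m=O(s^2)$ is smaller than $\nu$, the Ritz vector has a nonzero first entry. It is therefore a multiple of $(1,se)$, where $e\in e_0+\mathcal W_m^s$ and $(B-\theta_mI)e\perp\mathcal W_m^s$. Hence
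$$e\to e_m,\qquad \theta_m/s^2\to e_m^*Be_m=\rho^{2m}. \tag{17}$$

The residual divided by $s$ tends to $(0,Be_m)$, and the operator in (2) tends to $A$. The vectors $Be_m,\dots,B^\ell e_m$ are independent, so the Galerkin system defining the CG iterate $t$ has a nonsingular limit. The limiting iterate $(0,v)$ minimizes $\|e_m+v\|_B$ over $v\in\mathcal K_\ell(B,Be_m)$. By (15), this means that
$$t/s\to(0,-h(B)e_m).$$
Subtract from $t/s$ the multiple of $(1,se_0)$ that cancels its first entry. This does not change the limit. Since $h(B)e_m$ extends $\mathcal W_m$ to $\mathcal W_{m+1}$, the claim follows for $m+1$. As $\lambda_1=0$, (17) proves (b). □

On these inputs, with $\ell$ fixed, GMRESR and JD spend order $\kappa$ multiplications per digit. By Theorems 1 and 2, GCRO and JDO spend $O(\sqrt\kappa)$ on the same inputs.

## 6 Conclusions

Restricting the correction equation by the whole search subspace changes the worst-case order of a nested method. For sectorial systems, GCRO keeps one search direction per inner run and still has the exponent of full GMRES. The same mechanism works near the smallest eigenvalue of a Hermitian matrix, if the projection is the oblique one in (3).

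Some questions remain open. We do not know whether the factor $L$ is needed. The examples in §5 use nontrivial initial subspaces, and do not decide whether GMRESR from an empty subspace, or JD from one vector, can be equally slow. Indefinite systems, interior eigenvalues, truncation and rounding errors are not covered. Our bounds count multiplications by $A$, so the cost of the projections has to be weighed against them.

## References

[1] B. Beckermann. Image numérique, GMRES et polynômes de Faber. *C. R. Math. Acad. Sci. Paris*, 340:855–860, 2005.

[2] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel. A new angle on matrix-vector complexity. arXiv:2611.31955, 2026.

[3] M. Crouzeix and C. Palencia. The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.*, 38:649–655, 2017.

[4] E. de Sturler. Nested Krylov methods based on GCR. *J. Comput. Appl. Math.*, 67:15–41, 1996.

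[5] E. de Sturler and D. R. Fokkema. Nested Krylov methods and preserving the orthogonality. In *Sixth Copper Mountain Conference on Multigrid Methods*, pages 111–125. NASA Conference Publication 3224, 1993.

[6] M. Genseberger and G. L. G. Sleijpen. Alternative correction equations in the Jacobi-Davidson method. *Numer. Linear Algebra Appl.*, 6:235–253, 1999.

[7] I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. AMS, Providence, 1969.

[8] A. Greenbaum and L. Gurvits. Max-min properties of matrix factor norms. *SIAM J. Sci. Comput.*, 15:348–358, 1994.

[9] S. Güttel and L. Nyman. Flexible GMRES converges in two phases. arXiv:2604.27971, 2026.

[10] S. Güttel and L. Nyman. An Elman-type bound for flexible GMRES. arXiv:2612.06045, 2026.

[11] J. Huang. JD-V: A new variant of Jacobi–Davidson method for large Hermitian eigenproblems. arXiv:2607.10635, 2026.

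[12] A. V. Knyazev and I. Lashuk. Steepest descent and conjugate gradient methods with variable preconditioning. *SIAM J. Matrix Anal. Appl.*, 29:1267–1280, 2008.

[13] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[14] R. A. Nicolaides. Deflation of conjugate gradients with applications to boundary value problems. *SIAM J. Numer. Anal.*, 24:355–365, 1987.

[15] Y. Notay. Combination of Jacobi-Davidson and conjugate gradients for the partial symmetric eigenproblem. *Numer. Linear Algebra Appl.*, 9:21–44, 2002.

[16] G. L. G. Sleijpen and H. A. van der Vorst. A Jacobi-Davidson iteration method for linear eigenvalue problems. *SIAM J. Matrix Anal. Appl.*, 17:401–425, 1996.

[17] K. M. Soodhalter, E. de Sturler, and M. Kilmer. A survey of subspace recycling iterative methods. arXiv:2001.10347, 2020.

[18] G. Starke. Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems. *Numer. Math.*, 78:103–117, 1997.

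[19] A. Stathopoulos. Nearly optimal preconditioned methods for Hermitian eigenproblems under limited memory. Part I: Seeking one eigenvalue. *SIAM J. Sci. Comput.*, 29:481–514, 2007.

[20] H. A. van der Vorst and C. Vuik. GMRESR: A family of nested GMRES methods. *Numer. Linear Algebra Appl.*, 1:369–386, 1994.
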